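# Location Bias of Dictionary-based Embeddings: A Sharp Threshold for Recovering the Hamming Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The BODi method of Deshwal et al. (2023) describes a string of $d$ categorical variables by its Hamming distances to $m$ random dictionary elements, and fits one lengthscale per element. Its performance is known to depend on how the categories are labeled. We ask how large the dictionary must be before some choice of lengthscales removes this dependence from the kernel. For diverse random dictionaries over $q$ categories, we prove a sharp threshold at $m=c_q\,d^{(q+3)/2}$ with an explicit constant. In the binary case it is about $0.506\,d^{5/2}$, whereas $O(d^2)$ uniformly random elements suffice for every $q$. Below the threshold, we determine the smallest achievable deviation from invariance. It decays as $m^{-4/(q+3)}$, the rate of kernel smoothing in $q-1$ dimensions, and is attained by explicit lengthscales.

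## 1 INTRODUCTION

In most combinatorial design problems, the names of the categories are arbitrary. A feature can be marked as included by a 0 or a 1, and a list of pesticides can be numbered in any order. A Gaussian process whose kernel depends only on Hamming distance is unaffected by these choices.

BODi (Deshwal et al., 2023) is affected by them: its performance can deteriorate when the optimum of a benchmark is moved (Papenmeier et al., 2023; Doumont et al., 2025). Its *diverse random* dictionary contains many nearly constant strings, so it favors one labeling. However, the model also uses automatic relevance determination (ARD), which can suppress or emphasize each dictionary element.

**How much of this location bias can ARD remove, and when can it remove all of it?** We answer by optimizing over all lengthscales, so our lower bounds apply to every fitting procedure. We prove the following results.

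1. ARD can approximate Hamming distance within a constant factor exactly when $m$ is at least of order $d^{(q+1)/2}$.
2. For $1\ll m\ll d^{(q+3)/2}$, the smallest mean-square bias is an explicit multiple of $m^{-4/(q+3)}$. We also find its limit curve when $m$ has order $d^{(q+3)/2}$.
3. Exact invariance has a sharp threshold at $c_q\,d^{(q+3)/2}$.

## 2 BACKGROUND

**Combinatorial spaces.** Fix $q\ge2$. Inputs are strings $z\in[q]^d$, and $h$ is Hamming distance. A *relabeling* permutes the categories of each variable separately. For $q=2$, it flips a fixed set of bits.

**Dictionary kernels.** Let $\mathbf A$ have rows $a_1,\dots,a_m\in[q]^d$, with lengthscales $\ell_i$ and weights $w_i=\ell_i^{-2}$. The BODi kernel is $k_0(Q_w)$, where
$$Q_w(z,z')=\sum_i w_i\big(h(a_i,z)-h(a_i,z')\big)^2$$
and $k_0$ is strictly decreasing, as for the Matérn and RBF kernels. Rescaling $w$ only changes a global lengthscale, so we take $w$ to be a probability vector. Zero weights are allowed.

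**Simplex encoding.** Put $p=q-1$ and $D=pd$. Choose $v_1,\dots,v_q\in\mathbb R^p$ with $\langle v_c,v_{c'}\rangle=q\mathbf 1[c=c']-1$. A uniformly chosen $v_c$ has mean zero and identity covariance. Encode $z$ as $\bar z=(v_{z_1},\dots,v_{z_d})\in\mathbb R^D$, and write $\bar z^j$ for its $j$th block.

**Diverse random dictionaries.** Independently for each row, draw $\theta$ uniformly from the probability simplex, then draw $d$ independent entries from $\theta$. For $q=2$, this is Algorithm 1 of Deshwal et al. For $q>2$, it is their Algorithm 5 with equal alphabet sizes and the entries of $\theta$ kept in order. Reshuffling $\theta$ independently for every variable would instead give uniform rows.

The *tilt* of a row is $b=\sum_c\theta_cv_c$. It is uniform on a simplex of volume $V=q^{q/2}/p!$. We also write
$$u=\sqrt d\,b,\qquad t=d^{-1/2}\sum_j\bar a^j .$$

**Conventions.** Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The variable $g$ is standard normal, and $\omega_p$ is the volume of the unit ball in $\mathbb R^p$. Constants $C,c>0$ may depend on $q$ and on other parameters declared fixed.

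## 3 RELATED WORK

**Combinatorial kernels.** Papenmeier et al. (2023) identified BODi's sensitivity to the location of the optimum. Doumont et al. (2025) confirmed it, unified several competing kernels through Hamming distance, and set the dictionary kernel apart from that family. We know of no earlier result on the dictionary size at which ARD closes this gap.

**Random convex hulls.** Our question amounts to asking whether the rows, together with their complements when $q=2$, support a pairwise independent distribution with uniform marginals. Austrin and Håstad (2011) proved that order $d^2$ uniformly random strings are necessary and sufficient to support such a distribution. For general sampling laws, Hayakawa et al. (2023) bound the required sample size using Tukey depth. Their upper and lower bounds differ by a factor of the dimension, here of order $d^2$. Our formula for $c_q$ resembles the separability threshold of Candès and Sur (2020) for Gaussian data.

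**Universality.** Our replacement argument follows Montanari and Saeed (2022). Bandeira and Maillard (2025) applied such arguments to ellipsoid fitting, whose sharp threshold was then proved in several works, including Misiakiewicz and Wen (2026) and Koehler and Sohn (2026). Replacing only the spectral bulk by a Gaussian, and repairing a few violated constraints, both appear in Misiakiewicz and Wen. The conditioning estimate we use is due to Adamczak et al. (2011), and was applied to quadratic features by Fengler and Jung (2019).

In the ellipsoid problem, the number of samples is proportional to the feature dimension. Here it is polynomially larger, the entries of a row are dependent, and the target lies far from the mean feature vector.

## 4 LOCATION BIAS OF DICTIONARY EMBEDDINGS

The identity $\langle\bar a,\bar z\rangle=D-q\,h(a,z)$ extends the affine representation of Deshwal et al. to $q$ categories. With $r=\bar z-\bar z'$, it gives
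$$Q_w(z,z')=q^{-2}\,r^\top M_wr,\qquad M_w=\sum_iw_i\bar a_i\bar a_i^\top,\qquad \|r\|^2=2q\,h(z,z').\tag{1}$$

**Proposition 1 (Invariance).** *The following are equivalent:*

1. *The kernel is invariant under all relabelings.*
2. $Q_w=(2/q)h$.
3. $M_w=I$.

*Moreover, for independent uniform $z,z'$, the root mean square of $Q_w-(2/q)h$, divided by the mean of $Q_w$, lies between $\|M_w-I\|_F/D$ and $C\|M_w-I\|_F/D$.*

*Proof.* See Appendix A. ∎

We therefore define the **location bias** of a dictionary by
$$\mathcal B(\mathbf A)=\min_w\frac{\|M_w-I\|_F^2}{D^2}.$$
For uniform rows, equal weights give $\mathbb E\,\mathcal B\le1/m$.

A worst-case counterpart is the **distortion**: the infimum over $w$ of the ratio between the largest and smallest values of $Q_w/h$ on distinct pairs.

## 5 THEORETICAL ANALYSIS OF DIVERSE DICTIONARIES

From now on, $\mathbf A$ is a diverse random dictionary.

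**Proposition 2 (Distortion).** *If $m\ge Cd^{(q+1)/2}$, the distortion is at most 16 w.h.p. If $m=o(d^{(q+1)/2})$, it tends to infinity in probability.*

*Proof.* See Appendix A. ∎

To describe the bias, set
$$K_q=\frac{p^2(p+2)(p+4)V}{2\omega_p},\qquad m_0=\frac{p^2V}{2}\,d^{(q+3)/2},\qquad H(t)=\frac{|t|^2-p}{\sqrt{2p}},$$
and define
$$\Psi(x,y)=\int_{\mathbb R^p}\mathbb E\big(g+x-yH(t)\big)_+^2\,dt,\qquad
\kappa(\alpha)=\sup\left\{\frac{x_+}{\sqrt{1+y^2}}:\ \alpha\Psi(x,y)<1\right\}.$$
The function $\Psi$ is infinite for $y\le0$. For $y>0$, it is finite, continuous and strictly increasing in $x$.

**Theorem 3 (Residual Bias).**

*(a) Suppose $m\to\infty$ and $m=o(m_0)$. Put $\rho=(K_q/m)^{1/(q+3)}$. Then, in probability,*
$$\mathcal B(\mathbf A)=(1+o(1))\,\frac{\rho^4}{p^2(p+4)}.$$
*The weights $w_i\propto(\rho^2-|b_i|^2)_+$ attain this value asymptotically.*

*(b) If $m/m_0\to\alpha\in(0,\infty)$, then $D^2\mathcal B(\mathbf A)/2\to\kappa(\alpha)^2$ in probability.*

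*Proof.* See Appendix F for (a) and Appendix E for (b). ∎

For binary inputs, (a) reads $\mathcal B\sim\frac15\big(\frac{15}{2m}\big)^{4/5}$. For five categories, as in the pest control benchmark, the rate is $m^{-1/2}$.

The exponent has a simple interpretation. Using rows with tilt at most $\rho$ creates a systematic squared error of order $\rho^4$. There are only about $m\rho^p$ such rows, which leaves a sampling error of order $1/(m\rho^p)$. This is the tradeoff of kernel smoothing, and the optimal weights form the kernel of Epanechnikov (1969). At $\rho\asymp d^{-1/2}$, the tilt becomes comparable to the fluctuations within a row, and exact cancellation becomes possible.

**Theorem 4 (Sharp Threshold).** *Let*
$$c_q=\frac{K_q}{8}\,\max_{\lambda>0}\frac{\lambda^{p/2}}{\mathbb E(g+p\lambda)_+^{2+p/2}}.$$
*For every fixed $\varepsilon>0$, the following hold w.h.p.*

1. *If $m\ge(1+\varepsilon)c_q\,d^{(q+3)/2}$, there are finite lengthscales for which the BODi kernel is a function of Hamming distance alone.*
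2. *If $m\le(1-\varepsilon)c_q\,d^{(q+3)/2}$, no weights make it invariant under relabeling.*

*Proof.* See Appendix E. ∎

Numerically, $c_2=\frac{15}{16}\max_{\lambda>0}\sqrt\lambda\big/\mathbb E(g+\lambda)_+^{5/2}\approx0.506$.

## 6 DISCUSSION

Compared with uniform rows, diversity multiplies the dictionary size needed for invariance by a factor of order $d^{(q-1)/2}$. At sizes such as $m=O(d)$, the dictionary model does not contain the Hamming kernel, or even a metric within a constant factor of it. Better lengthscale fitting cannot change this.

Our results have limitations. They are asymptotic, with $q$ fixed, and we do not determine the width of the transition. They concern the kernels that ARD can represent, and do not bound regret. A location bias can be useful when the labels carry real information.

# Supplementary Materials

## A Invariance and Distortion

**Proof of Proposition 1.** Relabelings act orthogonally on $\mathbb R^D$. A random relabeling turns any fixed row into a uniform string, whose second moment matrix is $I$. By (1), the average of $Q_w$ over relabelings is therefore $(2/q)h$. This proves that statements 1 and 2 are equivalent.

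Let $E=M_w-I$. Statement 2 says that $r^\top Er=0$ for every difference of encoded strings. By polarization, the bilinear form $E$ then vanishes on all pairs $\bar z_1-\bar z_0,\ \bar z_2-\bar z_0$. These vectors span $\mathbb R^D$, so $E=0$. The converse follows from (1).

Finally, $\operatorname{tr}E=0$ and
$$r^\top Er=\bar z^\top E\bar z+\bar z'^\top E\bar z'-2\bar z^\top E\bar z'.$$
For independent uniform strings, these three terms are centered and uncorrelated. The last has variance $4\|E\|_F^2$, and the others have variance $O(\|E\|_F^2)$. Since $\mathbb E\,r^\top M_wr=2D$, the last claim follows. ∎

**Proof of Proposition 2.** Rows with $|u|\le1$ have bounded subgaussian norm, and second moment matrix between $I/2$ and $3I$. If $m\ge Cd^{1+p/2}$, their number is w.h.p. a large multiple of $D$. Subgaussian covariance estimation (Vershynin, 2018, Chapter 4) then gives $I/4\preceq M_w\preceq4I$ for equal weights on these rows.

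Conversely, suppose that $w$ has distortion at most a fixed $R$. Averaging over relabelings shows that
$$R^{-1}\|r\|^2\le r^\top M_wr\le R\|r\|^2$$
for all differences $r$. Averaging the upper bound over pairs of constant strings gives $\sum_iw_i|t_i|^2\le pR$. Thus the weight outside $J=\{i:|t_i|^2\le64pR^2\}$ is at most $1/(64R)$.

Map $z$ to $(\sqrt{w_i}\langle\bar a_i,\bar z\rangle)_i$. By Markov's inequality, at least half of all strings have image norm at most $2\sqrt D$ on $J$ and at most $\sqrt{D/(16R)}$ outside $J$. Greedily select $e^{cd}$ of them at mutual Hamming distance at least $d/4$.

Their images have squared distances at least $D/(2R)$, of which at most $D/(4R)$ comes from outside $J$. Comparing volumes in $\mathbb R^J$ gives $e^{cd}\le(1+8\sqrt R)^{|J|}$, so $|J|\ge c_Rd$.

The category counts of a diverse row are uniform over their $\binom{d+p}{p}$ possible values. Hence $\mathbb E|J|=O_R(md^{-p/2})=o(d)$, and such a $w$ exists with probability $o(1)$. ∎

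## B Feature Representation

Put $\gamma=\sqrt{(q-2)/2}$ and
$$\Phi(a)=\big((\bar a^j\otimes\bar a^k)_{j<k},\ \gamma\bar a\big),$$
omitting the second component when $q=2$. Since
$$\langle v_cv_c^\top-I,\ v_{c'}v_{c'}^\top-I\rangle_F=(q-2)\langle v_c,v_{c'}\rangle,$$
the vectors $\Phi(a)$ have the same inner products as the matrices $(\bar a\bar a^\top-I)/\sqrt2$. In particular, $\|\Phi(a)\|^2=N:=\binom D2$. The feature space has dimension $(1+o(1))N$.

Write $\Phi_i=\Phi(a_i)$ and $\Phi w=\sum_iw_i\Phi_i$. Then
$$\mathcal B=2\Delta^2/D^2,\qquad\Delta=\operatorname{dist}\big(0,\operatorname{conv}\{\Phi_i\}\big).\tag{2}$$

For a feature vector $X$, let
$$f_X(a)=\langle X,\Phi(a)\rangle=\tfrac12\bar a^\top X^{(2)}\bar a+\gamma\langle X^{(1)},\bar a\rangle.$$
Here $X^{(2)}$ is symmetric with zero diagonal blocks. We call $X$ *quadratic* if $X^{(1)}=0$. In that case we identify it with $X^{(2)}$, so that $\|X\|^2=\frac12\|X\|_F^2$.

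Let $\mathcal E$ be the subspace fixed by all permutations of the $d$ variables, and let $\Pi$ be its orthogonal projection. Its dimension is bounded. It contains the unit quadratic vector $e$ whose off-diagonal blocks are equal positive multiples of $I_p$. It also contains $\mu(b)=\mathbb E[\Phi(a)\mid b]$. Direct calculation gives
$$f_e=\sqrt{\tfrac d{d-1}}\,H(t),\qquad \langle e,\mu(b)\rangle=\sqrt{\tfrac{d-1}{d}}\,\frac{|u|^2}{\sqrt{2p}},\qquad\|\mu(b)\|\le C(|u|+|u|^2).\tag{3}$$

We will repeatedly use the tail bound
$$\Pr\big(|f_X-\langle X,\mu(b)\rangle|>s\|X\|\ \big|\ b\big)\le C\exp\left(-c\min\left\{s,\frac{s^2}{1+|u|^2}\right\}\right).\tag{4}$$
To prove it, write $\bar a=(b,\dots,b)+\xi$, where $\xi$ has independent, bounded, centered blocks. The term linear in $\xi$ has subgaussian norm $O((1+|u|)\|X\|)$. The term $\xi^\top X^{(2)}\xi$ has subexponential norm $O(\|X\|)$, by decoupling the blocks and comparing with a Gaussian chaos (Vershynin, 2018, Chapter 6).

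Finally, define the *window* $W_T=\{i:|u_i|\le T\}$.

## C From Approximate to Exact Separation

Throughout this appendix, $m=O(m_0)$.

We use the following case of the restricted isometry theorem of Adamczak et al. (2011, Section 3). Let $Z_1,\dots,Z_n\in\mathbb R^{N'}$ be independent and centered. Suppose that all their unit marginals have subexponential norm at most $K$, where $K\ge1$, and that $\big|\|Z_i\|^2/N'-1\big|\le1/8$ surely. For $k\le\min(n,N')$, with probability at least $1-Ce^{-c\sqrt k}$, every $k$-sparse unit vector $w$ satisfies
$$\left|\frac{\|\sum_iw_iZ_i\|^2}{N'}-1\right|\le\frac14+CK^2\sqrt{\frac k{N'}}\,\log\frac{3n}{k\sqrt{k/N'}}.\tag{5}$$

**Lemma 5 (Conditioning).** *Let $1\le T\le2\log^2d$. With probability at least $1-Ce^{-\sqrt d}$, we have $|W_T|\le CT^pN$, and every probability vector $w$ on $W_T$ satisfies*
$$\sqrt N\,\|w\|\le CT^3(1+\|\Phi w\|).\tag{6}$$
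*For fixed $T$, the matrix $(\Phi_i)_{i\in W_T}$ also has operator norm $O(\sqrt N)$ on this event.*

*Proof.* The count follows from Chernoff's bound. Condition on the tilts and put $Z_i=\Phi_i-\mu(b_i)$. Add independent columns of the same kind if there are fewer than $N$.

By (3) and (4), we have $\|Z_i\|=\sqrt N+O(T^2)$ and may take $K=CT$. Choose $k=\lfloor N/(C'T^5)\rfloor$ with $C'$ large. Then (5) gives
$$\sqrt{N/2}\,\|w\|\le\|Zw\|\le\sqrt{2N}\,\|w\|$$
for all $k$-sparse $w$.

Split a probability vector into consecutive groups $w^0,w^1,\dots$ of $k$ entries, in decreasing order. Then $\sum_{j\ge1}\|w^j\|\le k^{-1/2}$, so
$$\sqrt N\|w\|\le\sqrt2\,\|Zw\|+3\sqrt{N/k}.$$
Since $\|Zw\|\le\|\Phi w\|+CT^2$, this proves (6).

For fixed $T$, the columns split into boundedly many groups of at most $k$, and their means have bounded norm. This gives the operator norm bound. ∎

**Lemma 6 (Completion).** *Fix $\eta,R>0$. Let $C\le T\le\log^2d$, $\delta\le cT^{-3}$ and $x\le\eta T^2/4$. Suppose that $X$ depends only on the tilts and the rows in $W_T$, and that w.h.p.*
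$$\|X\|\le R,\qquad \langle X,\mu(b)\rangle\ge\eta|u|^2\ \text{ whenever }|u|\ge1,\qquad \sum_{i\in W_T}(x-f_X(a_i))_+^2\le\delta^2N.$$
*Then, with probability at least $1-o(1)-Ce^{-cT^2}$,*
$$\Delta\ge\frac{x-\epsilon}{\|X\|+\epsilon},\qquad\epsilon=C(T^3\delta+e^{-cT^2}).$$

*Proof.* We first repair one window. Let $s_i=(x-f_X(a_i))_+$, and let $K=CT^3$ be the factor in (6). By minimax and Cauchy–Schwarz,
$$\max_{\|Z\|\le K\delta}\ \min_{i\in W_T}\big(f_Z(a_i)-s_i\big)=\min_w\big(K\delta\|\Phi w\|-\langle w,s\rangle\big)\ge-K\delta.$$
Thus, after changing $X$ by at most $K\delta$ and lowering $x$ by $K\delta$, every constraint $f_X(a_i)\ge x$ in $W_T$ holds.

Now process the windows $T_j=2^jT$ in order, stopping once $T_j\ge\log^2d$. While the total correction is small, (3) ensures that
$$\|X\|\le R+1,\qquad \langle X,\mu(b)\rangle\ge\eta|u|^2/2\quad(|u|\ge1).$$
Given the tilts, an unprocessed row is independent of the current $X$, and its mean exceeds $x$ by at least $\eta|u|^2/4$. By (4), both its violation probability and its expected squared shortfall are at most $Ce^{-c|u|^2}$.

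There are at most $CT_j^pN$ new rows at step $j$. By Markov's inequality, their total squared shortfall is at most $e^{-c'T_j^2}N$, except with probability $Ce^{-c'T_j^2}$. The old rows have no shortfall. Repair $W_{T_j}$ as above.

The corrections sum to at most $\epsilon$. Our assumptions on $T$ and $\delta$ make this small enough to maintain the induction. The failure probabilities also sum as claimed.

After the last window, the probability that any remaining row violates its constraint is at most $Cme^{-c\log^4d}=o(1)$. The final vector has norm at most $\|X\|+\epsilon$, and inner product at least $x-\epsilon$ with the whole convex hull. ∎

## D Gaussian Comparison within a Window

Fix $T$, and let $P_T$ be the law of a row conditioned on $|u|\le T$. Its density with respect to uniform strings is the average, over $|u|\le T$, of
$$\prod_j\big(1+\langle u,\bar a^j\rangle/\sqrt d\big).$$
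This density depends only on $t$ and is at most $e^{T|t|}$. It converges, locally uniformly in $t$, to the average of $e^{\langle u,t\rangle-|u|^2/2}$. Hence it is bounded in $L^2$, and bounded below on bounded sets of $t$.

Under $P_T$, the vector $t$ therefore converges, with all moments, to a uniform point of the ball of radius $T$ plus an independent standard Gaussian $G_p\in\mathbb R^p$.

Let $G$ be an independent standard Gaussian in the space of quadratic vectors.

**Lemma 7 (Gaussian Bulk).** *Fix $k$. Let $L_1,\dots,L_k$ be bounded feature vectors, and let $Y_1,\dots,Y_k$ be bounded quadratic vectors. Suppose that $\|Y_l\|_{\rm op}\to0$ and $\langle L_l,Y_{l'}\rangle\to0$ for all $l,l'$. Then, under $P_T$, the expectations of any bounded continuous function of*
$$(f_{L_l}+f_{Y_l})_{l\le k}\qquad\text{and}\qquad(f_{L_l}+\langle Y_l,G\rangle)_{l\le k}$$
*differ by $o(1)$.*

*Proof.* By the density properties above, it suffices to prove the comparison under uniform strings, jointly with $t$. All variables are tight, so we compare characteristic functions.

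Take fixed linear combinations $L,Y$ and a fixed $s\in\mathbb R^p$. For $0\le\nu\le1$, write
$$S=\nu f_Y+f_L+\langle s,t\rangle=\tfrac12\bar a^\top(\nu Y+L^{(2)})\bar a+\langle l,\bar a\rangle,\qquad \Gamma=(\nu Y+L^{(2)})\bar a+l.$$
The vector $l$ has bounded norm. None of $\Gamma^j$, $(Y\bar a)^j$ and $S-\langle\Gamma^j,\bar a^j\rangle$ depends on the $j$th entry of $a$. Averaging over that entry and using Taylor's formula gives
$$\mathbb E_j\big[(\bar a^j-\mathrm i\Gamma^j)e^{\mathrm iS}\big]=O(|\Gamma^j|^2).$$
Consequently,
$$\mathbb E[f_Ye^{\mathrm iS}]=\tfrac{\mathrm i}2\,\mathbb E\big[\langle Y\bar a,\Gamma\rangle e^{\mathrm iS}\big]+O\Big(\sum_j\mathbb E|(Y\bar a)^j|\,|\Gamma^j|^2\Big).$$
By Cauchy–Schwarz and Khintchine's inequality, the error is at most $C\|Y\|_{\rm op}\,\mathbb E\|\Gamma\|^2=o(1)$.

The variable $\langle Y\bar a,\Gamma\rangle$ has mean $2\nu\|Y\|^2+2\langle L,Y\rangle$. Its variance is at most
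$$C\|Y(\nu Y+L^{(2)})\|_F^2+C\|Yl\|^2=o(1).$$
Thus $\varphi(\nu)=\mathbb Ee^{\mathrm iS}$ satisfies $\varphi'=-\nu\|Y\|^2\varphi+o(1)$, uniformly in $\nu$. It follows that $\varphi(1)=e^{-\|Y\|^2/2}\varphi(0)+o(1)$, as required. ∎

**Lemma 8 (Replacement).** *Let $\mathcal S$ be finite, with $\log|\mathcal S|=O(N)$, and let $n=O(N)$. Let $\xi,\zeta$ be nonnegative random functions on $\mathcal S$ whose values have uniformly bounded second moments. Suppose that, for every fixed $k$ and $\beta>0$,*
$$\sup_{s_1,\dots,s_k}\Big|\mathbb Ee^{-\beta\sum_l\xi(s_l)}-\mathbb Ee^{-\beta\sum_l\zeta(s_l)}\Big|\to0.$$
*For independent copies, the variables $\min_s\sum_{i\le n}\xi_i(s)$ and $\min_s\sum_{i\le n}\zeta_i(s)$ have variances $O(N)$, and their means differ by $o(N)$.*

*Proof.* Resampling one summand raises the minimum by at most the new summand's value at the old minimizer. The Efron–Stein inequality gives the variance bounds.

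Replace each minimum by $-\beta^{-1}\log\sum_s\exp(-\beta\,\cdot)$, at a cost of $O(N/\beta)$. Then exchange the summands one at a time. Each exchange compares the expectations of $-\log\langle e^{-\beta\xi}\rangle$ and $-\log\langle e^{-\beta\zeta}\rangle$, where $\langle\cdot\rangle$ averages over an independent probability measure on $\mathcal S$.

Jensen's inequality gives
$$0\le-\log\langle e^{-\beta\xi}\rangle\le\beta\langle\xi\rangle.$$
Truncating this variable at $K$ therefore changes its mean by $O(\beta^2/K)$, and likewise for $\zeta$. The truncated logarithm is continuous on $[0,1]$, so polynomials approximate it uniformly. By hypothesis, each fixed moment of $\langle e^{-\beta\xi}\rangle$ differs from its counterpart by $o(1)$.

Each exchange thus costs $o(1)$, uniformly, for fixed $\beta$. Finally, let $\beta\to\infty$. ∎

We evaluate the Gaussian problem with Gordon's comparison and its convex counterpart (Thrampoulidis et al., 2015). Let $\mathbf G$ be an $n\times N'$ standard Gaussian matrix. Let $\mathbf g\in\mathbb R^n$ and $\mathbf g'\in\mathbb R^{N'}$ be independent standard Gaussian vectors. For $v\in\mathbb R^n$, put
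$$\phi(\sigma)=\|(v-\sigma\mathbf g)_+\|-\sigma\|\mathbf g'\|.$$
Applied with dual set $\{w\ge0:\|w\|\le1\}$, those theorems give, for $s>0$,
$$\Pr\Big(\min_{\|Y\|=\sigma}\|(v-\mathbf GY)_+\|<s\Big)\le2\Pr\big(\phi(\sigma)\le s\big),\tag{7}$$
$$\Pr\Big(\min_{\|Y\|\le1}\|(v-\mathbf GY)_+\|>s\Big)\le2\Pr\big(\phi(1)\ge s\big).\tag{8}$$

## E The Critical Scale

Suppose $m/m_0\to\alpha\in(0,\infty)$. For fixed $T$, the number $n=|W_T|$ satisfies $n/N\to\alpha\omega_pT^p$ in probability. Conditional on $n$, these rows are independent with law $P_T$. Define
$$\Psi_T(x,y)=\int\mathbb E(g+x-yH(t))_+^2\,\Pr(|t+G_p|\le T)\,dt.$$
This function is continuous and increases to $\Psi$ as $T\to\infty$.

### E.1 Lower bound on the distance

Fix $x,y>0$ with $\alpha\Psi(x,y)<1$, and fix a large $T$. Let $\mathcal Y$ be the space of quadratic vectors orthogonal to $\mathcal E$. Put $v_i=x-yf_e(a_i)$ for $i\in W_T$. By the law of large numbers,
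$$\|(v-\mathbf g)_+\|^2/N\to\alpha\Psi_T(x,y)<1.$$
Since $\dim\mathcal Y\sim N$, (8) shows that w.h.p. some $Y$ in the unit ball of $\mathcal Y$ has $\|(v-\mathbf GY)_+\|\le1$.

Choose the minimizer of smallest norm. Its distribution is invariant under rotations of $\mathcal Y$. A standard Gaussian in $\mathcal Y$ has, w.h.p., norm of order $d$ and operator norm $O(\sqrt d)$. Hence our minimizer lies w.h.p. in
$$\{Y\in\mathcal Y:\ \|Y\|\le1,\ \|Y\|_{\rm op}\le d^{-1/4}\}.$$

For fixed $\delta'>0$, take a $\delta'$-net inside this set, of size $e^{O(N)}$. As $\|\mathbf G\|_{\rm op}=O(\sqrt N)$, the minimum Gaussian squared shortfall on the net is at most $C_T\delta'^2N$ w.h.p. Lemmas 7 and 8 transfer this bound to the actual rows.

Thus, for every $\delta>0$, w.h.p. there is $X=ye+Y$, depending only on the rows in $W_T$, with
$$\|X\|\le\sqrt{1+y^2},\qquad \Pi X=ye,\qquad\sum_{i\in W_T}(x-f_X(a_i))_+^2\le\delta^2N.$$
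By (3), Lemma 6 applies with $\eta=cy$. Let $d\to\infty$, then $\delta\to0$, then $T\to\infty$, and optimize over $x,y$. For every $\varepsilon>0$, we obtain
$$\Delta\ge\kappa(\alpha)-\varepsilon\qquad\text{w.h.p.}\tag{9}$$

### E.2 Upper bound on the distance

Either fix $x>\kappa(\alpha)$, or suppose that $\alpha\min_y\Psi(0,y)>1$ and take $x=0$. We prove that w.h.p.
$$\min_if_X(a_i)<x\qquad\text{for every unit feature vector }X.\tag{10}$$

**Choosing the window.** In both cases, $\alpha\Psi(x\sqrt{1+y^2},y)>1$ for all real $y$. Since $H$ takes both signs, $\Psi_1(0,y)\to\infty$ as $|y|\to\infty$. Monotone convergence and compactness give fixed $T,c_0>0$ such that
$$\alpha\Psi_T(x\sqrt{1+y^2},y)\ge1+c_0\qquad\text{for all }y.\tag{11}$$

**Splitting the spectrum.** Let $J=\lfloor\sqrt{\log d}\rfloor$ and $r_j=\lceil\log d\rceil^j$, so that $r_{J+1}=d^{o(1)}$. For a unit vector $X$, order the eigenvalues of $X^{(2)}$ by decreasing modulus. For some $1\le j\le J$, those in positions $(r_j,r_{j+1}]$ have squared sum at most $2/J$. Assign $X$ to such a class $j$.

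Form $L$ from $X^{(1)}$ and the first $r_j$ eigencomponents. Form a quadratic vector $Y$ from the eigencomponents after position $r_{j+1}$. In both, delete the diagonal blocks. Then $\|Y\|_{\rm op}\le3r_{j+1}^{-1/2}$. For any two vectors in the same class, duality of the nuclear and operator norms gives
$$|\langle L,Y'\rangle|\le C\sqrt{r_j/r_{j+1}}=o(1).$$

Round $L$ to accuracy $1/d$, and shrink $Y$ so that $\sigma=\|Y\|$ is rounded down to a multiple of $1/d$. There are only $\exp(d^{1+o(1)})=e^{o(N)}$ possible pairs $(L,\sigma)$. The hypotheses of Lemma 7 hold within each class. Uniformly in $X$,
$$\|X-L-Y\|=o(1),\qquad\|L\|^2+\sigma^2=1+o(1).\tag{12}$$

**Bounding the effect of $L$.** We claim that, uniformly over these pairs,
$$\frac nN\,\mathbb E_{P_T}(x-f_L-\sigma g)_+^2\ge\sigma^2+c.\tag{13}$$

Under uniform strings, $f_L+\sigma g$ is centered, has variance at least $1/3$, and has bounded fourth moment. Its negative part therefore has second moment bounded below. This remains true on $\{|t|\le C\}$ for large $C$, where the density of $P_T$ is bounded below. So the left side of (13) is at least some $c_1>0$. This settles the case $\sigma^2\le c_1/2$.

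Otherwise, put $y=\langle L,e\rangle/\sigma$, which is bounded. The law $P_T$ is exchangeable, so by Jensen's inequality, replacing $L$ with $\Pi L$ cannot increase the expectation. For a bounded symmetric matrix $S$ and a bounded vector $s$,
$$f_{\Pi L}=\tfrac12(t^\top St-\operatorname{tr}S)+\langle s,t\rangle+O(|t|/\sqrt d),\qquad \frac{\operatorname{tr}S}{\sqrt{2p}}=\sigma y+o(1).$$
The limiting law of $t$ is invariant under the orthogonal group. Averaging over that group and using Jensen again replaces this polynomial by $\sigma yH(t)$. The left side of (13) is therefore at least
$$\alpha\sigma^2\Psi_T(x/\sigma,y)-o(1).$$
By (12), $x/\sigma\ge x\sqrt{1+y^2}-o(1)$. Now (11) proves (13).

**Transferring the bound.** Put $v_i=x-f_L(a_i)$. A sum of independent nonnegative variables with bounded second moments has an exponential lower tail. Hence (13) and (7) give
$$\min_{\|Y\|=\sigma}\|(v-\mathbf GY)_+\|\ge c_2\sqrt N$$
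with probability at least $1-Ce^{-cN}$. A union bound makes this simultaneous for all pairs $(L,\sigma)$.

Take a $\delta$-net of the unit sphere, with $\delta$ fixed. Apply Lemmas 7 and 8 to each class of net points, with losses
$$(x-f_L-f_Y)_+^2\qquad\text{and}\qquad(x-f_L-\langle Y,G\rangle)_+^2.$$
The errors are uniform over classes, because the lemmas apply along every sequence of classes. By Chebyshev's inequality, the additional failure probability is $O(J/N)$. Thus, w.h.p., every net point satisfies
$$\big\|\big((x-f_{L+Y}(a_i))_+\big)_{i\in W_T}\big\|\ge\tfrac12c_2\sqrt N.$$

By Lemma 5, this norm is $O(\sqrt N)$-Lipschitz in the feature vector. Neither that constant nor $c_2$ depends on $\delta$. Taking $\delta$ small and using (12), we find that every unit vector has a nonzero shortfall. This proves (10).

### E.3 Proofs of Theorems 3(b) and 4

If $\Delta>0$, then $\Delta=\max_{\|X\|=1}\min_if_X(a_i)$. So (9) and (10) give $\Delta\to\kappa(\alpha)$ in probability. Together with (2), this proves Theorem 3(b).

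For $y>0$, put $\lambda=y/\sqrt{2p}$. Integration in polar coordinates gives
$$\Psi(0,y)=\frac{8\omega_p}{(p+2)(p+4)}\,\lambda^{-p/2}\,\mathbb E(g+p\lambda)_+^{2+p/2}.$$
This tends to infinity at both ends of $(0,\infty)$, so its minimum is attained. Setting $\alpha_*=1/\min_y\Psi(0,y)$, we have $\alpha_*m_0=c_qd^{(q+3)/2}$.

If $\alpha<\alpha_*$, continuity gives $\kappa(\alpha)>0$. By (9), w.h.p. no weights satisfy $M_w=I$.

If $\alpha>\alpha_*$, then (10) with $x=0$ places the origin in the interior of the convex hull. It is then a convex combination of the $\Phi_i$ with all weights positive.

Both containment properties persist when rows are added, so these conclusions extend to all smaller and all larger $m$, respectively. Proposition 1 completes the proof of Theorem 4. ∎

## F Dictionaries below the Critical Scale

We prove Theorem 3(a). Set
$$\lambda=\frac{\rho^2}{p^2(p+4)},\qquad w_i=\lambda(\rho^2-|b_i|^2)_+,\qquad B^2=N\lambda\rho^2,\qquad\tau=\rho\sqrt d.$$
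Our assumptions give $\rho\to0$, $\tau\to\infty$ and $B\asymp\tau^2$. By (2), it suffices to show that $\Delta/B\to1$ in probability.

**Upper bound.** The expected number of positive weights has order $m\rho^p\to\infty$. The law of large numbers and the definition of $K_q$ give
$$\sum_iw_i\to1,\qquad\sum_iw_ib_ib_i^\top=\frac{\rho^2}{p+4}\big(I_p+o(1)\big),\qquad N\|w\|^2\sim\frac{4B^2}{p+4}.$$
The linear part of $\sum_iw_i\mu(b_i)$ has norm $O(\tau)=o(B)$. Therefore, with $y_0=\sqrt{p/(p+4)}$,
$$\sum_iw_i\mu(b_i)=B\big(y_0e+o(1)\big).$$

Condition on the tilts, and put $Z_i=\Phi_i-\mu(b_i)$. For rows of positive weight, $\|Z_i\|^2=(1+o(1))N$ uniformly. By (4), their covariances have operator norm $O(\tau^2)=o(N)$. Hence
$$\mathbb E\Big(\sum_{i\ne j}w_iw_j\langle Z_i,Z_j\rangle\Big)^2\le C\tau^2N\|w\|^4=o(B^4),\qquad \mathbb E\|\Pi Zw\|^2=o(B^2).$$
It follows that $X=\Phi w/B$ satisfies, in probability,
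$$\|X\|\to1,\qquad\|\Pi X-y_0e\|\to0.\tag{14}$$
Normalizing $w$ gives $\Delta\le(1+o(1))B$.

**Lower bound.** We show that the same $X$ separates the hull from the origin. Fix $0<\varepsilon<1/2$.

Given the tilts, $X_{-i}=X-w_i\Phi_i/B$ is independent of row $i$. It differs from $X$ by $O(\rho^2)$. Let $E_i$ be the event that $\|X_{-i}\|\le2$ and $\|\Pi X_{-i}-y_0e\|\le c\varepsilon$. By (14), w.h.p. all the $E_i$ hold.

We have $f_X(a_i)=Nw_i/B+f_{X_{-i}}(a_i)$, and the weights were chosen so that
$$w_i+\lambda|b_i|^2=\lambda\max(\rho^2,|b_i|^2).$$
By (3), $y_0\langle e,\mu(b_i)\rangle=(1+o(1))N\lambda|b_i|^2/B$. Thus, on $E_i$, the mean of $f_X(a_i)$ given the other rows is at least
$$(1-\varepsilon)B\max(1,|u_i|^2/\tau^2).$$
This exceeds $x=(1-2\varepsilon)B$ by at least $c\varepsilon\max(\tau^2,|u_i|^2)$. By (4),
$$\Pr\big(E_i,\ f_X(a_i)<x\big)+\mathbb E\big[\mathbf 1_{E_i}(x-f_X(a_i))_+^2\big]\le C_\varepsilon e^{-c_\varepsilon\tau^2}.\tag{15}$$

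If $\tau\ge\log d$, a union bound shows that w.h.p. every row satisfies $f_X(a_i)\ge x$.

If $\tau<\log d$, take $T=C\tau$ with $C$ large. By (15) and Markov's inequality, w.h.p. the squared shortfall on $W_T$ is at most $\delta^2N$, where $\delta=e^{-c'_\varepsilon\tau^2}$. The vector $X$ depends only on the tilts and the rows in $W_T$. Equations (3) and (14) supply the other hypotheses of Lemma 6, whose error and failure probability now tend to zero.

In both cases, $\Delta\ge(1-3\varepsilon)B$ w.h.p. Since $\varepsilon$ is arbitrary, Theorem 3(a) follows. ∎
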